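# A converse to the implicit bias theorem for homogeneous neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient flow fits a classification dataset with a homogeneous network, its limit directions are Karush–Kuhn–Tucker (KKT) points of the max-margin problem. We prove a converse, the **KKT point realization principle**: every strictly complementary KKT point of a $C^2$ homogeneous network is the limit direction of some trajectory. No constraint qualification or second-order condition is needed. For smooth semialgebraic networks and almost every dataset, the KKT set is therefore exactly the closure of the set of limits. The principle extends to regular KKT points of fully-connected and convolutional ReLU networks of any depth, including points on kinks. We also quantify it. At a smooth regular KKT point, the initializations that stay near it until time $t$ have volume $(\log t)^{-\kappa+o(1)}$, with an explicit spectral exponent $\kappa$. Finally, we compute exactly how neuron and channel splitting change $\kappa$.

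## 1 Introduction

Much of the theory of trained classifiers rests on one result: after a homogeneous network fits its data, gradient flow converges in direction to a KKT point of the max-margin problem [Lyu and Li, 2020; Ji and Telgarsky, 2020]. Results on data reconstruction and benign overfitting use the KKT equations in place of the training process [Haim et al., 2022; Frei et al., 2023].

Zhang, Zhang and Luo [2025] showed that splitting neurons maps KKT points and trajectories of a narrow network to those of a wider one. Wide networks thus inherit many KKT points. Their dynamic result, however, needs a narrow trajectory that already converges to the point, and it initializes the wide network in a null set. Two questions remain. *Which KKT points are limits of training? How likely is a randomly initialized network to be found near one of them?*

Our contributions are the following.

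1. **Smooth networks.** Every strictly complementary KKT point is a limit, whether it is an optimum or a saddle (Theorem 4.1). On almost every dataset, no closed set smaller than the KKT set contains all limits (Theorem 4.2). An example shows that the exceptions are real (Proposition 4.3).
2. **ReLU networks.** Regular KKT points and all their splittings are limits, at any depth (Theorems 4.5 and 4.6). With no regularity assumption, every margin value at which the landscape changes homology is attained by a limit (Theorem 4.7).
3. **Random initialization and width.** Saddles are abandoned only at a polylogarithmic rate, whose exponent we determine (Theorem 5.2). The exponent is an explicit affine function of the number of copies of a split unit (Theorem 5.3).

For ReLU networks we do not prove that the limits are dense in the whole KKT set. That question remains open.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the realization principle, Section 5 its quantitative form, and Section 6 concludes. Proofs are in the appendices.

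## 2 Related work

**Optimization dynamics and implicit bias.** Soudry et al. [2018] treated linear predictors, where the KKT point is unique. The implication from limits to KKT points has been extended to steepest descent [Tsilivis et al., 2024] and to Adam and Muon [Gronich and Vardi, 2026]. The closest results in the other direction concern optima or examples. Lyu et al. [2021] show that trajectories of large norm starting near a local maximizer of the margin stay near it. Vardi et al. [2022] construct datasets on which the limit is not a local optimum. We know of no earlier general converse covering saddles.

**Network embedding principles.** Embeddings of critical points go back to Fukumizu and Amari [2000] and were developed for deep networks by Zhang et al. [2021]. A matrix attached to the split neuron governs the curvature at the embedded point [Fukumizu and Amari, 2000; Liu et al., 2019]; see Ding et al. [2026] for recent work on these stationary sets. We use the analogous matrix for the max-margin problem and the isometric splitting of Zhang, Zhang and Luo [2025].

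**Saddle points and tools.** Gradient descent almost surely avoids strict saddles of a smooth loss [Lee et al., 2016], though it can be slow to leave them [Du et al., 2017]. Our saddles lie at infinity, where the dynamics is singularly perturbed. We combine the retraction method of Ważewski [1947], a volume estimate in the style of Bowen and Ruelle [1975], sliding solutions [Filippov, 1988], and genericity arguments in the style of Spingarn and Rockafellar [1979]. The offset $b$ in Appendix A.1 is a nonlinear version of the bounded residual in Soudry et al. [2018].

## 3 Preliminaries

**Basic notations.** We write $\bar\theta=\theta/\|\theta\|$, and $\partial^\circ$ for the Clarke subdifferential. For a symmetric operator $J$, $\operatorname{tr}_+J$ is the sum of its positive eigenvalues and $J|_E$ is its compression to a subspace $E$. We use standard semialgebraic facts: finite partitions into manifolds, the dimension of fibers, Sard's theorem and Hardt's triviality theorem [Bochnak et al., 1998]. We also use the chain rule along arcs [Davis et al., 2020].

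**Binary classification setup.** The data are $(x_k,y_k)\in\mathbb R^d\times\{\pm1\}$ for $k\in[n]$. The network $\Phi(\theta;x)$ is locally Lipschitz and positively homogeneous of order $L>0$ in $\theta\in\mathbb R^m$. Put $q_k(\theta)=y_k\Phi(\theta;x_k)$ and $q_{\min}=\min_kq_k$. The normalized margin is $q_{\min}(\bar\theta)$. The max-margin problem minimizes $\frac12\|\theta\|^2$ subject to $q_{\min}\ge1$.

**Definition 3.1 (KKT point).** Let $q_{\min}(\theta^*)=1$ and $A=\{k:q_k(\theta^*)=1\}$. Then $\theta^*$ is a *KKT point* if $\theta^*\in\sum_{k\in A}\lambda_k\partial^\circ q_k(\theta^*)$ for some $\lambda_k\ge0$. It is *strictly complementary* if all these $\lambda_k$ can be chosen positive.

**Gradient flow.** Let $\mathcal L=\sum_k\ell(q_k)$, with $\ell(q)=e^{-q}$ or $\log(1+e^{-q})$. A trajectory is an absolutely continuous solution of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$. We do not assume uniqueness.

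**Definition 3.2 (Realized point).** A point $\theta^*$ with $q_{\min}(\theta^*)=1$ is *realized* if some trajectory has $\|\theta(t)\|\to\infty$ and $\bar\theta(t)\to\bar\theta^*$.

**Theorem 3.3** [Lyu and Li, 2020; Ji and Telgarsky, 2020]. *Let $\Phi$ be semialgebraic and $\mathcal L(\theta(0))<\ell(0)$. Then $\|\theta(t)\|$ increases to infinity, $\ell^{-1}(\mathcal L)/\|\theta\|^L$ is nondecreasing, and $\bar\theta(t)$ converges to the direction of a KKT point.*

**ReLU networks.** By this we mean bias-free fully-connected or convolutional networks with activation $\sigma(z)=\max(z,\alpha z)$, where $0\le\alpha<1$. A *unit* is a hidden neuron or channel. A *gate* $g$ is one evaluation of $\sigma$, specified by a unit, a sample $k(g)$ and a spatial position. Its pre-activation is $z_g=\langle w,h_g\rangle$, where $w$ is the unit's incoming weight vector and $h_g$ is the gate's input.

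Given $\theta^*$, let $\mathcal K=\{g:z_g(\theta^*)=0\}$ be the set of *kinked* gates. For $\nu\in[\alpha,1]^{\mathcal K}$, replace $\sigma$ by multiplication by $\nu_g$ at kinked gates, and by $\sigma'(z_g(\theta^*))$ elsewhere. This gives polynomials $q_k^\nu$ and $z_g^\nu$. If $D_g^\nu$ is the derivative of $q^\nu_{k(g)}$ with respect to the output of gate $g$, then

$$\partial q^\nu_{k(g)}/\partial\nu_g=D_g^\nu\,z_g^\nu.\tag{1}$$

**Definition 3.4 (Splitting** [Zhang, Zhang and Luo, 2025]**).** A splitting $T$ replaces a unit with incoming and outgoing weights $(w,v)$ by $r$ units $(c_iw,c_iv)$, where $c_i\ge0$ and $\sum_i c_i^2=1$.

## 4 The KKT point realization principle

### 4.1 A general framework for smooth networks

**Theorem 4.1 (Realization principle).** *Let $\theta^*$ be a strictly complementary KKT point near which all $q_k$ are $C^2$. Then $\theta^*$ is realized. Moreover, for every fixed step size, some gradient descent sequence diverges in norm and converges in direction to $\bar\theta^*$.*

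*Proof.* After rescaling, the weights of the samples in the gradient relax quickly to a KKT multiplier, while the remaining coordinates follow a hyperbolic system. A retraction argument gives a trajectory that never leaves a shrinking neighborhood of $\bar\theta^*$. See Appendix B.1. ∎

Call such a point *regular* if, in addition, the gradients $\nabla q_k(\theta^*)$, $k\in A$, are linearly independent.

**Theorem 4.2 (The KKT characterization is tight).** *Let $\Phi$ be semialgebraic, $C^2$ in $\theta$, and positively homogeneous of positive degree in $x$. For all labels and Lebesgue-almost all inputs, regular points are dense in the KKT set, and*

$$\{\text{KKT points}\}=\overline{\{\text{realized points}\}}.$$

*Proof.* See Appendix B.2. ∎

This covers bias-free networks of any depth and width with monomial activations, or with $\max(z,0)^p$ for an integer $p\ge3$. For them, any closed condition satisfied by all limits of training is already implied by the KKT conditions.

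**Proposition 4.3 (An exceptional point).** *There is a one-channel ReLU convolutional network on two samples with an isolated KKT point that is not realized, although the network is polynomial near that point.*

*Proof.* See Appendix A.3. ∎

### 4.2 Applications: fully-connected and convolutional ReLU networks

At a kink, strict complementarity must be required of the slopes as well as the multipliers.

**Definition 4.4 (Regular point of a ReLU network).** A KKT point $\theta^*$ is *regular* if there are $\lambda_k>0$ for $k\in A$, and $\nu^*\in(\alpha,1)^{\mathcal K}$, such that:

- **(R1)** For each unit, the inputs $h_g(\theta^*)$ of its kinked gates are linearly independent.
- **(R2)** We have $\theta^*=\nabla F(\theta^*)$ for $F=\sum_{k\in A}\lambda_kq_k^{\nu^*}$. Every $g\in\mathcal K$ has $k(g)\in A$ and $D_g^{\nu^*}(\theta^*)\ne0$.
- **(R3)** The vectors $\nabla q_k^{\nu^*}(\theta^*)$, $k\in A$, and $\nabla z_g^{\nu^*}(\theta^*)$, $g\in\mathcal K$, are linearly independent.

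When $\mathcal K=\emptyset$ this is the notion of Section 4.1. The conditions involve no curvature, and the kinks may be attracting or repelling.

**Theorem 4.5 (Realization for ReLU networks).** *Every regular KKT point of a ReLU network is realized. So is every point obtained from it by finitely many splittings.*

*Proof.* We construct the trajectory on the manifold where the kinked gates stay at zero, and show that it solves the Clarke inclusion. See Appendix B.3. ∎

For two layers, regularity follows generically from a condition on the neurons alone. Say that distinct unit vectors $u_1,\dots,u_r$ are in *quadratic general position* if, for each $j$, the compressions of the matrices $u_iu_i^\top$, $i\ne j$, to $u_j^\perp$ are linearly independent. This holds for linearly independent vectors, and for generic families of at most $\binom d2+1$ vectors.

**Theorem 4.6 (Two-layer networks).** *For all labels and almost all inputs, the following holds at every width. A KKT point of a two-layer fully-connected ReLU network is realized whenever the distinct directions of its nonzero neurons are in quadratic general position.*

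*Proof.* See Appendix B.4. ∎

The next result needs no assumption on the data or on the kinks. Let $S_c=\{u:\|u\|=1,\ q_{\min}(u)\ge c\}$.

**Theorem 4.7 (Essential margin values).** *Let $\Phi$ be semialgebraic, for example any ReLU network, and let $c>0$. If the relative homology $H_*(S_{c-\eta},S_{c+\eta})$ is nonzero for all small $\eta>0$, then some realized point has normalized margin $c$.*

*Proof.* See Appendix B.5. ∎

## 5 Connection to random initialization and network width

The trajectories converging to a saddle may form a null set. Training stops at a finite time, however, so we now measure the trajectories that have not yet left.

**Definition 5.1 (Escape exponent).** At a regular KKT point, let $E$ be the orthogonal complement of the vectors in (R3). For a smooth network, take $\mathcal K=\emptyset$ and $F=\sum_{k\in A}\lambda_kq_k$. Define

$$\kappa(\theta^*)=\frac1L\operatorname{tr}_+\big(\nabla^2F(\theta^*)|_E-I\big).$$

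The kinks are *attracting* if $D_g^\nu(\theta^*)<0$ for all $g\in\mathcal K$ and all $\nu\in[\alpha,1]^{\mathcal K}$.

Let $U$ be a neighborhood of $\bar\theta^*$ in the unit sphere. Let $\Omega_t(U,R)$ be the set of initial points with norm in $[R,2R]$ from which every trajectory keeps its direction in $U$ throughout $[0,t]$.

**Theorem 5.2 (Survival law).** *Let $\theta^*$ be a regular KKT point, let $\kappa=\kappa(\theta^*)$, and let $\eta>0$.*

1. *If all $q_k$ are $C^2$ near $\theta^*$, then for every small enough $U$, every large enough $R$, and all large $t$,*
$$(\log t)^{-\kappa-\eta}\le\operatorname{vol}\Omega_t(U,R)\le(\log t)^{-\kappa+\eta}.$$
2. *For a ReLU network with attracting kinks, the lower bound still holds.*

*In either case, if $\theta(0)$ has a positive continuous density, such as a Gaussian, then every neighborhood $U$ satisfies*
$$\Pr[\bar\theta(t)\in U]\ge(\log t)^{-\kappa-o(1)}.$$
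*Under the hypotheses of Theorem 4.1 alone, the lower bounds hold with some finite exponent.*

*Proof.* The direction evolves on the time scale $\log\log t$, and $\kappa$ is the rate of unstable volume expansion on that scale. See Appendix C.1. ∎

Thus the probability of still being near such a saddle decays more slowly than every power of $t$. The statement is asymptotic: how large $t$ must be depends on the network, the data and the initial law.

We now determine the effect of width. The polynomial $F$ depends on a unit $(w,v)$ through a bilinear term $v^\top Sw$. Evaluate $S$ at $\theta^*$, and restrict it to the orthogonal complement of the unit's kinked inputs $h_g$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of this restriction. Stationarity says $v=Sw$ and $w=S^\top v$, so one of them equals $1$.

**Theorem 5.3 (Embedding principle for the exponent).** *Let $\theta^*$ be a regular KKT point of a ReLU network, and let $T$ split one unit into $r$ copies with all $c_i>0$. Then $T\theta^*$ is regular, its kinks are attracting if those of $\theta^*$ are, and*

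$$\kappa(T\theta^*)=\kappa(\theta^*)+\frac{r-1}{L}\sum_i\max(\varsigma_i-1,0).$$

*Proof.* See Appendix C.2. ∎

Splitting therefore leaves the exponent unchanged exactly when the unit is a top singular pair of its own matrix. This always holds in the last hidden layer of a fully-connected network, where $S$ has one row.

**Remark 5.4 (An optimum that splitting destabilizes).** Take $\alpha=0$ and $\Phi=v_1\sigma(w^\top x^{(1)})+v_2\sigma(w^\top x^{(2)})$, where $x^{(1)},x^{(2)}$ are the two patches of $x$. For $\tau>1$, use the positive sample $((1,\tau),(-1,0))$ and the negative sample $((-1,0),(1,-\tau))$.

The point $w=(2^{1/4},0)$, $v=2^{-1/4}(1,-1)$ is regular and has no kinks, with $\lambda_1=\lambda_2=2^{-1/2}$. Near it, each $q_k$ is a product of two positive linear forms. Hence $\nabla^2F|_E\preceq0$, and the point is a strict local optimum. Here
$$S=2^{-1/2}\begin{pmatrix}1&\tau\\-1&\tau\end{pmatrix}$$
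has singular values $\tau$ and $1$. With $r$ channels, the survival exponent is exactly $(r-1)(\tau-1)/2$.

## 6 Conclusion

For smooth networks on almost every dataset, the KKT conditions describe the limits of gradient flow exactly, up to closure. Regular KKT points of ReLU networks are limits too. A narrow solution embedded in a wider network can become unstable, but the instability acts on the scale $\log\log t$, at a rate determined by the singular values of the split unit. Two questions remain.

- Does the closure identity of Theorem 4.2 hold for ReLU networks on almost every dataset?
- Does the upper bound in Theorem 5.2 hold at attracting kinks, and what is the exponent when some $c_i=0$?

## A Mathematical preliminaries and a counterexample

### A.1 The flow near a KKT ray

To treat smooth and ReLU networks together, let $M\ni\theta^*$ be a smooth submanifold invariant under positive scaling. Assume that the $q_k$ are $C^2$ on $M$ and that
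$$\theta^*=\sum_{k\in A}\lambda_k\nabla_Mq_k(\theta^*),\qquad\lambda_k>0.$$
We study the flow $\dot\theta=-\nabla_M\mathcal L$. The *independent case* is the case in which these gradients are linearly independent.

**Change of time.** Write $\theta=\rho u$, with $u$ in the unit sphere $\Sigma$ of $M$. Put
$$\gamma=\|\theta^*\|^{-L},\quad s=L\log\rho,\quad\varepsilon=e^{-s},\quad Z=-\sum_k\ell'(q_k(\theta)),\quad p_k=-\ell'(q_k(\theta))/Z.$$
Homogeneity gives $\nabla_Mq_k(\theta)=\rho^{L-1}(Lq_k(u)u+\nabla_\Sigma q_k(u))$. Therefore

$$\dot s=L^2Z\rho^{L-2}\sum_kp_kq_k(u),\qquad\frac{du}{ds}=V(u,p):=\frac{\sum_kp_k\nabla_\Sigma q_k(u)}{L^2\sum_kp_kq_k(u)}.\tag{2}$$

For $u$ near $\bar\theta^*$ and large $\rho$, the time derivative of $\rho^L$ lies between $e^{-3\gamma\rho^L}$ and $e^{-\gamma\rho^L/3}$. So, while $u$ stays there,

$$s=\log\log t+O(1)\qquad(t\to\infty),\tag{3}$$

uniformly over initial norms in a fixed interval $[R,2R]$ with $R$ large. Primes will denote derivatives in $s$.

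**The selected multiplier.** Take a chart $\xi$ of $\Sigma$ centered at $\bar\theta^*$ and orthonormal at $0$. Let $a_k=\nabla q_k(0)$, $N=\operatorname{span}\{a_k:k\in A\}$ and $E=N^\perp$. Then $\sum_A\lambda_ka_k=0$. On $N$ define
$$\psi(\zeta)=\log\sum_{k\in A}e^{-\langle a_k,\zeta\rangle},\qquad\pi_k(\zeta)=\mathbf 1_{k\in A}\,e^{-\langle a_k,\zeta\rangle-\psi(\zeta)}.$$
For $0\ne\zeta\in N$, the numbers $\langle a_k,\zeta\rangle$ take both signs, since every $\lambda_k$ is positive. Hence $\psi$ is coercive with positive definite Hessian. Let $b$ be its minimizer and $p^*=\pi(b)$. Then

$$V(0,\pi(\zeta))=-\frac{\nabla\psi(\zeta)}{L^2\gamma},\qquad\sum_kp_k^*a_k=0.\tag{4}$$

Define
$$B=\frac{\nabla^2\psi(b)}{L^2\gamma}\succ0,\qquad H=\frac1{L^2\gamma}\sum_kp_k^*\nabla^2q_k(0)\Big|_E.$$

In the independent case, $p^*$ is proportional to $\lambda$. Also, for fixed $k_0\in A$, the vectors $a_k-a_{k_0}$, $k\in A\setminus\{k_0\}$, form a basis of $N$. We then change the chart by a $C^2$ map with derivative $I$ at $0$ so that

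$$q_k(\xi)-q_{k_0}(\xi)=\langle a_k-a_{k_0},\xi_N\rangle\qquad(k\in A).\tag{5}$$

By (4), this does not change $H$.

**Lemma A.1 (Normal form).** *Fix $\beta\in(\frac12,1)$, or any $\beta\in[0,1)$ in the independent case. Given $\omega>0$, there is $K$ such that the substitution*
$$\xi_E=\varepsilon^\beta Y,\qquad\xi_N=\varepsilon(b+KW),\qquad X=(Y,W)$$
*turns (2) into*

$$Y'=(H+\beta I)Y+R_1(s,X),\qquad W'=e^s\big(-BW+R_2(s,X)\big),\tag{6}$$

*with the following bounds, in any fixed norm on $X$. For every small enough $\delta$, and all $s$ large enough in terms of $\delta$,*

$$\|D_XR_i\|\le\omega\ \text{ on }\ |X|\le2\delta,\qquad|R_i(s,0)|\le\omega\delta.\tag{7}$$

*Moreover, $p\to p^*$ uniformly on this set as $\delta\to0$ and $s\to\infty$.*

*Proof.* Fix $K$. For $k\in A$, write $q_k=\gamma+\langle a_k,\xi_N\rangle+r_k$, where $r_k=O(|\xi|^2)$ and $\nabla r_k=O(|\xi|)$. If $\beta>\frac12$, then $r_k/\varepsilon$ and its $X$-derivative are $O(\varepsilon^{2\beta-1})$. In the independent case, (5) makes all the $r_k$ equal, so they cancel from the normalized weights.

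The weights outside $A$, and the difference between logistic and exponential weights, are $O(e^{-c/\varepsilon})$ together with their $X$-derivatives. Consequently,
$$p-\pi(b+KW)\longrightarrow0\quad\text{in }C^1\text{ as }s\to\infty.$$
Both $V$ and $\partial_pV$ are $C^1$. We may therefore drop the weights outside $A$, at a $C^1$ cost smaller than every power of $\varepsilon$.

The equations now read $Y'=\beta Y+f_1$ and $W'=e^sf_2$, where
$$f_1=\varepsilon^{-\beta}V_E(\xi,p),\qquad f_2=\big(\xi_N+V_N(\xi,p)\big)/K.$$
For every $p$ supported on $A$ we have $V_E(0,p)=0$. So $V_E$ and its derivatives in these weights are $O(|\xi|)$. Also $\varepsilon^{-\beta}|\xi|=O(\delta+\varepsilon^{1-\beta})$. As $\delta\to0$ and $s\to\infty$, the chain rule and (4) give
$$\partial_Yf_1\to H,\qquad\partial_Wf_1\to0,\qquad\partial_Wf_2\to-B,\qquad\|\partial_Yf_2\|\le C/K+o(1),$$
with $C$ independent of $K$. Finally, $f_1(s,0)$ and $f_2(s,0)$ tend to $0$. Choose $K$ large, then $\delta$ small, then $s$ large. ∎

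### A.2 Trajectories that stay in a box

Let $J=H+\beta I$. Split $Y=(Y_+,Y_-)$ along the positive and nonpositive eigenspaces of $J$, and use the norm $|X|=\max(|Y_+|,|Y_-|,|W|)$. Let $a>0$ be a lower bound for the eigenvalues of $B$ and for the moduli of the nonzero eigenvalues of $J$.

**Lemma A.2.** *Assume (6) and (7) for $s\ge s_0$, with $\omega<a/4$. Let $\mathcal B=\{|X|\le\delta\}$, and let $\mathcal D$ be the set of initial values whose solutions stay in $\mathcal B$ on $[s_0,s_1]$. Then*
$$\operatorname{vol}\mathcal D\le\operatorname{vol}\mathcal B\cdot e^{-(\operatorname{tr}_+J-m\omega)(s_1-s_0)}.$$
*If $J$ is invertible, then some solution stays in $\mathcal B$ forever, and*
$$\operatorname{vol}\mathcal D\ge\operatorname{vol}\mathcal B\cdot e^{-(\operatorname{tr}_+J+m\omega)(s_1-s_0)}.$$

*Proof.* Let $\Delta$ be the difference of two solutions in $\mathcal B$, or a solution of the variational equation. Whenever $|\Delta|=|\Delta_+|>0$, we have:

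- $|\Delta_+|'\ge(a-\omega)|\Delta|$;
- $|\Delta_-|'\le\omega|\Delta|$ if $|\Delta_-|=|\Delta|$;
- $|\Delta_W|'<0$ if $|\Delta_W|=|\Delta|$.

So the condition $|\Delta|=|\Delta_+|>0$ persists.

Fix the initial $(Y_-,W)$, and let $\phi_s$ send $Y_+(s_0)$ to $Y_+(s)$. On the corresponding slice of $\mathcal D$, the map $\phi_s$ is injective. Its derivative $\Lambda$ is invertible and satisfies $\|\Lambda'\Lambda^{-1}-J_+\|\le\omega$, where $J_+$ is the positive block of $J$. Thus
$$\big|\log\det\Lambda(s_1)-(s_1-s_0)\operatorname{tr}_+J\big|\le m\omega(s_1-s_0).$$
The image lies in the ball $|Y_+|\le\delta$. Changing variables and integrating over slices gives the upper bound.

Now let $J$ be invertible. On $\mathcal B$ we have $|R_i|\le2\omega\delta<a\delta$. The flow therefore points strictly outward on $|Y_+|=\delta$ and strictly inward on the other faces. If $Y_+$ has dimension zero, then $\mathcal B$ is forward invariant and we are done.

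Otherwise, stop each solution at its exit time or at $s_1$, whichever comes first. On a fixed slice, the stopped value of $Y_+$ defines a continuous self-map of the ball that fixes the boundary. By the no-retraction theorem this map is onto. Hence $\phi_{s_1}$ maps the slice of $\mathcal D$ onto a set containing the open ball, which gives the lower bound. The sets $\mathcal D$ are nonempty, compact and decreasing in $s_1$, so their intersection is nonempty. ∎

### A.3 Proof of Proposition 4.3

Let $\Phi=v^\top\sigma(xw)$, where the rows of $x\in\mathbb R^{2\times2}$ are the patches. Put
$$O=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Q(p)=\begin{pmatrix}1&p/2\\p/2&2\end{pmatrix}.$$
Take the samples $x_1=OQ(0)$ and $x_2=OQ(1)$, both with positive label, and write $\hat v=O^\top v$. At $\hat v=w=(1,0)$, all pre-activations are positive, $q_1=q_2=1$, and the KKT conditions hold with $\lambda=(1,0)$.

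Suppose a trajectory realizes this point. At late times, $f=\hat v+w$ and $h=\hat v-w$ satisfy
$$\dot f=ZQ(p_2)f,\qquad\dot h=-ZQ(p_2)h.$$
Since $Q(p_2)\succ0$, the vector $h$ is bounded. Since $f$ is unbounded, $\int Z\,dt=\infty$. The ratio $\chi=f_2/f_1$ tends to $0$, and
$$\dot\chi=Z\big(\chi+\tfrac12p_2(1-\chi^2)\big),\qquad q_2-q_1=\tfrac14(f_1f_2-h_1h_2).$$
If $\chi\ge0$ at a late time, it increases from then on, which is impossible. So $\chi<0$ eventually. Then $q_2-q_1$ is bounded above, so $p_2$ is bounded away from zero and $\dot\chi\ge cZ$ eventually. This contradicts $\int Z\,dt=\infty$.

At a nearby KKT point with normalized multipliers $p$, stationarity gives $h=0$ and $\chi+\frac12p_2(1-\chi^2)=0$. Thus $\chi\le0$. If $\chi<0$, then $q_2<q_1$ and $p_2=1$, which is impossible for small $\chi$. So the point is isolated. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

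Let $M$ be an open cone around $\theta^*$. Choose $\beta\in(\frac12,1)$ with $H+\beta I$ invertible. Lemmas A.1 and A.2 give a solution that stays in $\mathcal B$ for all $s\ge s_0$. Along it, $|\xi|=O(e^{-\beta s})$. By (2) and (3), it is a gradient flow trajectory defined for all $t\ge0$, and it realizes $\theta^*$.

For gradient descent, interpolate the iterates linearly. While $|X|\le2\delta$, a step has length $O(e^{-c/\varepsilon})$. Within one step, $u$, $s$ and $p$ then change by $O(e^{-c/\varepsilon})$, after decreasing $c$. For large $s_0$, it follows that $s$ increases along the path and that $du/ds=V+O(e^{-c/\varepsilon})$. While the path stays in $\mathcal B$, $s$ cannot remain bounded, since its increments are bounded below on compact sets.

The existence argument in Lemma A.2 uses only continuous dependence on the initial point and the strict inequalities on the faces of $\mathcal B$. Both survive this error. ∎

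### B.2 Proof of Theorem 4.2

Rescaling the inputs separately changes the constraints to $q_k\ge\tau_k$, with arbitrary $\tau_k>0$. The exceptional sets below are semialgebraic, hence measurable. By Fubini's theorem it suffices to fix the input directions and treat almost every $\tau$.

By Sard's theorem, $\tau_A$ is a regular value of $(q_k)_{k\in A}$ for every $A\subseteq[n]$ and almost every $\tau$. So the active gradients are always independent.

For $I\subseteq[n]$ and fixed $\tau_I$, consider
$$C_I=\Big\{\theta:\ q_I(\theta)=\tau_I,\ \ \theta=\sum_{k\in I}\lambda_k\nabla q_k(\theta)\text{ for some }\lambda_k>0\Big\}.$$
Partition $C_I$ into finitely many semialgebraic $C^1$ manifolds. For almost every choice of the remaining $\tau_k$, and every $I'$ disjoint from $I$, the vector $\tau_{I'}$ is a regular value of $q_{I'}$ on each piece.

Take a KKT point whose multiplier has support $I$ and whose active set is $I\cup I'$. An arbitrarily small move within its piece increases every $q_k$ with $k\in I'$. The new point is a KKT point with active set $I$, so it is regular. By Theorem 4.1 it is realized.

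Conversely, realized points are KKT points by Theorem 3.3. The KKT set is closed, because Euler's identity gives $\sum_k\lambda_k\tau_k=\|\theta\|^2/L$ and so bounds the multipliers locally. ∎

### B.3 Proof of Theorem 4.5

In a small open cone around $\theta^*$, let $M=\{\theta:z_g(\theta)=0\text{ for all }g\in\mathcal K\}$. Induction over the layers shows that, for every $\nu$, the set $M$ is also the common zero set of the $z_g^\nu$, $g\in\mathcal K$, and that $q_k=q_k^\nu$ on $M$. By (R2) and (R3), we are in the independent case of Appendix A.1.

As in B.1, the flow on $M$ has a trajectory converging in direction to $\bar\theta^*$. By Lemma A.1, we can keep $(u,p)$ as close to $(\bar\theta^*,p^*)$ as we wish along it. It remains to show that, under this closeness,

$$\nabla_M\mathcal L(\theta)\in\partial^\circ\mathcal L(\theta).\tag{8}$$

**Step 1: choosing slopes.** For $u\in\Sigma$, consider $G(u,p,\nu)=\sum_kp_k\nabla q_k^\nu(u)$. Its component tangent to $M$ does not depend on $\nu$. Its normal component vanishes at $(\bar\theta^*,p^*,\nu^*)$, by (R2). By (1),
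$$\partial G/\partial\nu_g=p_{k(g)}D_g^\nu\,\nabla z_g^\nu.$$
At that point these vectors form a basis of the normal space. The implicit function theorem gives slopes $\nu(u,p)\in(\alpha,1)^{\mathcal K}$ for which $G$ is tangent. For these slopes, $\nabla_M\mathcal L=\nabla\mathcal L^\nu$, where $\mathcal L^\nu=\sum_k\ell(q_k^\nu)$.

**Step 2: the Clarke subdifferential.** At $\theta\in M$, the vector $\nabla\mathcal L^\nu(\theta)$ is affine in each $\nu_g$. It is therefore a convex combination of its values at the vertices $\nu\in\{\alpha,1\}^{\mathcal K}$. By (R1), arbitrarily small changes of the incoming weights, made layer by layer, give the kinked gates any prescribed nonzero signs. Each vertex value is thus a limit of gradients of $\mathcal L$. This proves (8).

**Step 3: splittings.** Splittings with positive coefficients preserve regularity, as shown in C.2. A zero coefficient only adds a unit whose weights all vanish. Perturbing the weights of such units changes all other pre-activations, and the output, to second order. So the wider loss is differentiable at the nearby points used in Step 2, with the same gradient padded by zeros. Hence the trajectory padded by zeros still satisfies (8). ∎

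### B.4 Proof of Theorem 4.6

We may assume that any $d$ or fewer inputs are linearly independent. The KKT equations give
$$w_j=v_j\sum_k\lambda_ky_k\nu_{jk}x_k,\qquad v_j=\sum_k\lambda_ky_k\sigma(w_j^\top x_k),\qquad\nu_{jk}\in\partial^\circ\sigma(w_j^\top x_k).$$
Thus $|v_j|=\|w_j\|$, and the direction of $w_j$ determines the sign of $v_j$. The point therefore arises by splittings from a network with nonzero neurons of distinct directions $u_1,\dots,u_r$, which satisfies the same equations. By Theorem 4.5 it suffices to show that this reduced point is regular.

Condition (R1) follows from the assumption on the inputs. The parameters with a given sign pattern form a relatively open subset of a linear space, and this set is unchanged by rescaling the inputs. Applying Sard's theorem on it, as in B.2, gives (R3) for almost all inputs.

For (R2), fix the following discrete data, of which there are countably many choices:

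- the number $r$ and the signs of the $v_j$;
- the support $I$ of $\lambda$;
- the sets $I_j=\{k\in I:\alpha<\nu_{jk}<1\}$, and the slopes on $I\setminus I_j$.

Put $\zeta_k=\lambda_ky_kx_k$ for $k\in I$, and let $\Pi_j$ project onto $\{\zeta_k:k\in I_j\}^\perp$. Then
$$u_j=\operatorname{sign}(v_j)\,\Pi_j\sum_{k\in I\setminus I_j}\nu_{jk}\zeta_k$$
is a smooth semialgebraic function of $\zeta\in\mathbb R^{|I|d}$.

Consider the variation $\dot\zeta_k=\Gamma\zeta_k$ with $\Gamma$ symmetric. The derivative of $\|u_j\|^2$ is $2u_j^\top\Gamma u_j$, and the derivative of $\langle\zeta_k,u_j\rangle$ is $2(\Pi_j\zeta_k)^\top\Gamma u_j$. Quadratic general position makes the matrices $u_iu_i^\top$ independent. So the equations $\|u_i\|=1$ have codimension $r$.

Together with the $r$ magnitudes $|v_j|$, the solutions form a semialgebraic set of dimension at most $|I|d$. Each solution determines the network. It also determines the inputs in $I$, through $\lambda_k=y_k\Phi(\theta;y_k\zeta_k)$ and $x_k=y_k\zeta_k/\lambda_k$. Almost every $(x_k)_{k\in I}$ therefore has finitely many preimages. For almost every choice of the other inputs, none lies on a kink or has margin exactly $1$ in any of these finitely many networks.

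It remains to exclude a kink $\langle\zeta_k,u_j\rangle=0$ with $k\in I\setminus I_j$. In that case $h=\Pi_j\zeta_k$ is nonzero and orthogonal to $u_j$. Compressing to $u_j^\perp$ shows that $hu_j^\top+u_jh^\top$ is independent of the $u_iu_i^\top$. The extra equation thus lowers the dimension below $|I|d$, and the corresponding inputs form a null set. Finally, $D_g=y_kv_j\ne0$. This proves (R2). ∎

### B.5 Proof of Theorem 4.7

Along an arc of KKT points, the chain rule gives $\langle\theta,\dot\theta\rangle=\sum_k\lambda_k\dot q_k=0$ almost everywhere, since an active $q_k$ is at its minimum value on the arc. The KKT set is semialgebraic, so it has finitely many normalized margins.

Choose $\eta<c/2$ so small that none of them, except possibly $c$, lies in $[c-2\eta,c+2\eta]$. By Hardt's theorem, we may also assume that the inclusion

$$(S_{c-\eta},S_{c+\eta})\hookrightarrow(S_{c-2\eta},S_{c+\eta/2})\tag{9}$$

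induces an isomorphism on homology.

When $\mathcal L<\ell(0)$, we have $0\le q_{\min}-\ell^{-1}(\mathcal L)\le\log2n$. By Theorem 3.3, for large $R$, the normalized margin along any trajectory from $R\,S_{c-\eta}$ never falls more than $\eta/4$ below an earlier value.

Suppose no realized point has normalized margin $c$. Then each of these trajectories eventually has normalized margin above $c+2\eta$. The trajectories from a compact set form a compact family under locally uniform convergence [Filippov, 1988, §7]; they are bounded on bounded time intervals because $\int\|\dot\theta\|^2dt\le\mathcal L(\theta(0))$. So at one common time $t_1$, all have normalized margin above $c+\eta$.

Mollify $\mathcal L$ at radius $\varrho$. The mollified gradient lies in the closed convex hull of the Clarke subdifferentials within distance $\varrho$. By the closure theorem for approximate solutions [ibid.], as $\varrho\to0$ every mollified trajectory from $R\,S_{c-\eta}$ is uniformly close on $[0,t_1]$ to a true one.

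For small $\varrho$, the normalized mollified flow is therefore a homotopy of maps of pairs, from (9) to a map with image in $S_{c+\eta/2}$. So (9) is zero on homology, a contradiction. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 5.2

**Step 1: the exponent.** At a regular point, the space $E$ of A.1 is that of Definition 5.1. Euler's identity gives $\sum_k\lambda_k=\|\theta^*\|^2/L$. So the function $F/\sum_k\lambda_k$ has gradient $L\gamma\bar\theta^*$ and Hessian $L\gamma\nabla^2F(\theta^*)$ at $\bar\theta^*$. Subtracting $\frac{L\gamma}2\|u\|^2$, which is constant on $\Sigma$, makes its gradient vanish. The Hessian on $\Sigma$ is then the restriction of the ambient Hessian, and
$$H=\tfrac1L\big(\nabla^2F(\theta^*)|_E-I\big),\qquad\operatorname{tr}_+H=\kappa.$$

**Step 2: the lower bound.** Choose $\beta>0$ with $J=H+\beta I$ invertible, and then $\omega<a/4$, so that $\operatorname{tr}_+J+m\omega<\kappa+\eta/2$. For large $R$, points of $\mathcal B$ with norm at least $R$ have direction in $U$.

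Apply Lemma A.2 with $s_1=\log\log t+C$, using (3), and integrate over initial norms in $[\frac54R,\frac74R]$. The Jacobian of the initial change of coordinates does not depend on $t$. We obtain a subset of $M$, of $M$-volume at least $c(\log t)^{-\kappa-\eta/2}$, whose trajectories stay in $\mathcal B$ until time $t$. In the smooth case $M$ is open, and the lower bound follows.

Under strict complementarity alone, use $\beta\in(\frac12,1)$ instead. This gives a finite exponent.

**Step 3: the upper bound.** Use $\beta=0$, and take $\omega<a/4$ with $m\omega<\eta/2$. Let $U\subseteq\{|\xi|\le\varrho\}$, with $\varrho\le\delta$. By (4) and (5), throughout $U$ and for arbitrarily large $W$,
$$Ke^{-s}W'=-\frac{\nabla\psi(b+KW)}{L^2\gamma}+O(\varrho)+o(1)\qquad(s\to\infty).$$
Strict convexity gives $\langle W,\nabla\psi(b+KW)\rangle\ge c|W|$ whenever $|W|\ge\delta$. For small $\varrho$ and large $s$, we therefore have $K|W|'\le-c_1e^s$ in that region, with $c_1$ independent of $\varrho$.

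Initially $K|W|\le\varrho e^{s_0}+|b|$. If $\varrho\le c_1$ and $s_0$ is large, a trajectory that stays in $U$ thus lies in $\mathcal B$ from time $s_0+1$ onward. For fixed $R$, the flow over this first interval is injective, and Liouville's formula bounds its Jacobian below. Lemma A.2 with $s_1=\log\log t-C$ gives the upper bound.

**Step 4: attracting kinks.** We transfer the bound of Step 2 from $M$ to $\mathbb R^m$. In a cone around $\theta^*$, equation (1) shows that $\partial\mathcal L^\nu/\partial\nu_g$ has the sign of $z_g^\nu$. Moving the slopes to their true values, layer by layer, can thus only increase $\mathcal L^\nu$. Hence
$$\mathcal L=\max_\nu\mathcal L^\nu.$$
So $\mathcal L$ is locally semiconvex. In this cone, its flow $\varphi_t$ is unique and locally Lipschitz in the initial point. By (8), it agrees with the trajectories of Step 2.

Those trajectories start in a fixed compact subset of $M$. Fix a point $\theta_0$ of that set, let $\nu_0$ be its slopes from B.3, and put $\Psi=\mathcal L-\mathcal L^{\nu_0}$. Then $\Psi=0$ on $M$. Since $\nu_0$ is interior, varying one slope in either direction gives, near $\theta_0$,
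$$\Psi\ge c\max_{g\in\mathcal K}|z_g^{\nu_0}|\ge c_2\operatorname{dist}(\cdot,M).$$

Applying semiconvexity between a point and its nearest point in $M$ shows that, near $\theta_0$ and off $M$, every $h\in\partial^\circ\Psi$ has $\|h\|\ge c_2/2$. At $\theta_0$, the set $\partial^\circ\Psi$ is normal to $M$, whereas $\nabla\mathcal L^{\nu_0}$ is tangent. By upper semicontinuity and the chain rule, trajectories near $\theta_0$ and off $M$ satisfy
$$\dot\Psi=-\|h\|^2-\langle h,\nabla\mathcal L^{\nu_0}\rangle\le-c_2^2/8.$$

Fix a small coordinate ball in $M$ around $\theta_0$, and then a small time $t_1$. For every small enough vector $\zeta$ normal to $M$ at $\theta_0$, the map $\theta\mapsto\varphi_{t_1}(\theta+\zeta)$ sends this ball into $M$. It is uniformly Lipschitz and close to the identity. By Brouwer's theorem, its image contains the ball of half the radius.

Any measurable subset of the smaller ball therefore has a preimage of at least proportional $M$-volume. Integrating over $\zeta$ gives the same statement for volume in $\mathbb R^m$. Finitely many smaller balls cover the compact set, so one of them contains a fixed fraction of the set from Step 2. This proves part 2.

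Finally, a positive continuous density is bounded below on $\{R\le\|\theta\|\le2R\}$. Since $\eta$ is arbitrary, the probability bound follows. ∎

### C.2 Proof of Theorem 5.3

Give every copy the slopes of the original unit. Write the wide parameter orthogonally as $T\theta+\zeta$, where $\zeta=(\zeta_i^w,\zeta_i^v)_{i\le r}$ and $\sum_ic_i\zeta_i=0$.

With the slopes frozen, later layers depend on the copies only through
$$\sum_iv_iw_i^\top=vw^\top+\sum_i\zeta_i^v(\zeta_i^w)^\top,$$
and the dependence is affine. Marking the wide network by tildes, we obtain

$$\tilde F(T\theta+\zeta)=F(\theta)+\sum_i(\zeta_i^v)^\top S(\theta)\,\zeta_i^w.\tag{10}$$

At $T\theta^*$, the gradients of the outputs, and of the gates outside the split unit, are the images under $T$ of the original gradients. The copies of a gate $g$ have pre-activations

$$\tilde z_{g,i}=c_iz_g(\theta)+\langle\zeta_i^w,h_g(\theta)\rangle.\tag{11}$$

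**Regularity.** Inputs to the next layer change by an injective linear map, so (R1) persists. Equation (10) gives stationarity with the same multipliers. The sensitivity $D_g$ is multiplied by $c_i$ on copy $i$ and is unchanged elsewhere, which gives (R2).

For (R3), consider a linear relation among the wide gradients. By (11) and (R1), its $\zeta$-component forces the coefficients on the copies of each kinked gate to be proportional to $(c_i)$. It then reduces to a relation among the original gradients, so it is trivial.

If the copies have different slopes $\nu_{g,i}$, earlier gates see the effective slope $\sum_ic_i^2\nu_{g,i}\in[\alpha,1]$. So attracting kinks remain attracting.

**Spectrum.** By (11), $\tilde E=TE\oplus\Xi$. Here $\Xi$ consists of those $\zeta$ for which every $\zeta_i^w$ is orthogonal to the kinked inputs of the unit. By (10), the Hessian respects this decomposition. On $TE$ it is the original Hessian. On $\Xi$ it consists of $r-1$ copies of
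$$\begin{pmatrix}0&S_0^\top\\S_0&0\end{pmatrix},$$
where $S_0$ is the restriction of $S$ defined in Section 5. The nonzero eigenvalues of this block are the numbers $\pm\varsigma_i$ with $\varsigma_i>0$. Definition 5.1 now gives the formula. ∎
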